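\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\title{Exact and Volume-Optimal Conditional Multiple Inference\\
for Linear Mixed Model Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Joint inference on the mixed parameters of $m$ clusters is often needed with the cluster effects held fixed. Kramlinger, Krivobokova and Sperlich state that the marginal chi-square ellipsoid then has coverage error $O(m^{-1/2})$, provided that the effects satisfy two moment conditions. We show that this error need not tend to zero, and prove a stronger replacement. With a corrected radius, the ellipsoid has conditional coverage error $O(m^{-1/2})$ uniformly over all cluster effects. If the error covariance is known up to scale, a calibrated version has exact coverage in every sample. Both sets have minimal volume, in the sense of quantiles relative to an oracle, among conditionally valid sets of any shape, up to a factor that stays bounded as the dimension $m$ grows. The marginal problem is solved to the same precision, which determines the cost of conditioning.

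\smallskip\noindent
\textit{Keywords and phrases.} Simultaneous inference, mixed parameters, exact coverage, unbiased risk estimation, minimal volume, small area estimation.
\end{abstract}

\section{Introduction}

Linear mixed models (LMMs), which go back to Henderson (1950), describe data that come in independent clusters. We consider
\begin{equation}\label{LMM}
\begin{gathered}
y_i=X_i\beta+Z_iv_i+e_i,\quad i=1,\dots,m,\\
e_i\sim\mathcal N_{n_i}\{0,R_i(\delta)\},\qquad v_i\sim\mathcal N_q\{0,G_1(\delta)\},
\end{gathered}
\end{equation}
where all $e_i$ and $v_i$ are independent, and $\beta\in\mathbb R^p$ and $\delta\in\mathbb R^r$ are unknown. The targets are the mixed parameters $\mu_i=l_i^t\beta+h_i^tv_i$, for instance small area means. A set for $\mu=(\mu_1,\dots,\mu_m)^t$ can be assessed under the \emph{marginal} law, which averages over $v=(v_1^t,\dots,v_m^t)^t$, or under the \emph{conditional} law, which holds $v$ fixed. The latter is appropriate when the clusters are a given list of regions or subjects and the random effects only serve to pool information.

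Much of the literature treats one cluster at a time. Prasad and Rao (1990) and Chatterjee et al.\ (2008) do so under the marginal law. Yu and Hoff (2018) and Burris and Hoff (2020) obtain intervals with exact cluster specific coverage, and Armstrong et al.\ (2022) control coverage on average over clusters. Reluga et al.\ (2019) give simultaneous intervals under the marginal law.

The closest work is Kramlinger, Krivobokova and Sperlich (2018), henceforth KKS. With the empirical best linear unbiased predictor (EBLUP) $\hat\mu$ and a Prasad--Rao estimator $\widehat\Sigma$ of its error covariance, they form
\[
\cM_\alpha=\{a\in\mathbb R^m:\ \|\widehat\Sigma^{-1/2}(\hat\mu-a)\|^2\le\chi^2_{m,1-\alpha}\}.
\]
Their Theorem 1 states that its marginal coverage is $1-\alpha+O(m^{-1/2})$. Their main result, Theorem 3, states the same for the conditional coverage if the first two empirical moments of $v$ agree with the fitted model up to $O(m^{-1/2})$. The proofs write the quadratic form as a $\chi^2_m$ variable plus a remainder $O_p(m^{1/2})$. That remainder has the order of the standard deviation of $\chi^2_m$, and Proposition \ref{fail} below shows that it changes the limit. Both statements therefore need correction.

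Conditional inference is better understood for a normal mean with covariance proportional to the identity. Stein (1981) and Li (1989) took the radius of a confidence ball from an unbiased risk estimate, and we use this idea. For known variance, Beran (1995) obtained coverage error $O(m^{-1/2})$ for balls around the James--Stein estimator, and $O(m^{-1})$ with a bootstrap. Beran and D\"umbgen (1998) and Bellec and Zhang (2021) treat wider classes of estimators asymptotically. Tseng and Brown (1997) give exact sets for known variance; see Casella and Hwang (2012) for a review. The lower bounds of Li (1989), Baraud (2004) and Cai and Low (2006) concern the radius of a ball. A constant factor in the radius is an exponential factor in the volume, so they do not identify the minimal volume.

This paper makes three contributions. First, we give an explicit ellipsoid around the EBLUP whose conditional coverage error is $O(m^{-1/2})$ with no condition on $v$. Second, we remove this error entirely when the error covariance is known up to scale. This includes the nested error, random coefficient and Fay--Herriot models, balanced or not. Third, we prove matching lower and upper bounds for the volume under both laws. They differ by a bounded factor, that is, by a factor $1+O(1/m)$ in the radius. We know of no earlier result of this precision for conditionally valid sets, even for a normal mean with known variance.

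Section \ref{main} states the results and Section \ref{examples} evaluates them in two standard models. Section \ref{disc} discusses their scope. All proofs are in the Appendix.

\section{Confidence Sets for Multiple Inference}\label{main}

\subsection*{Marginal Simultaneous Prediction Sets}

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha)$. The difficulty with $\cM_\alpha$ appears in the simplest LMM.

\begin{prop}\label{fail}
Let $y_{ij}=\beta+v_i+e_{ij}$, $j=1,\dots,n_0$, with fixed $n_0\ge2$, variance components $\sigma_v^2,\sigma_e^2>0$ and $\mu_i=\beta+v_i$. Let the variance components be estimated by restricted maximum likelihood (REML) or by Henderson III. If $m^{-1}\sum_i(v_i-\bar v)^2\to\sigma_v^2$, then
\[
\Prob(\mu\in\cM_\alpha\mid v)\to\Phi(z/\omega),\qquad
\omega^2=1+\varrho^2+\frac{(1-\varrho)^2}{n_0-1},\qquad
\varrho=\frac{\sigma_e^2}{n_0\sigma_v^2}.
\]
The marginal coverage has the same limit.
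\end{prop}

Always $\omega>1$, and the proof exhibits effects that satisfy the conditions of KKS. At nominal level $0.95$, the limit is $0.749$ for $n_0=2$ and $\sigma_e^2=4\sigma_v^2$. It tends to $1/2$ as $\varrho\to\infty$.

For the general model, stack the clusters and write
\[
y=\theta+e\in\mathbb R^n,\qquad \theta=X\beta+Zv\in\cW=\col(X,Z),\qquad \mu=L\beta+Hv.
\]
Let $G=I_m\otimes G_1$, $R=\operatorname{diag}(R_i)$, $V=R+ZGZ^t$ and $\partial_j=\partial/\partial\delta_j$. The true parameter is $\delta_0$, and $\delta$ is a working value. We write $x^\perp$ for the least squares residual of $x$ on $X$, and $\|\cdot\|$ for the Euclidean or operator norm. The letter $K$ denotes constants that do not depend on $m$, $\beta$ or $v$ and may change between occurrences. The assumptions are as follows.

\begin{itemize}
\item[(A1)] $m\to\infty$, $\sup_in_i\le K$, and $p,q,r$ are fixed.
\item[(B1)] $G$ and $R$ are affine in $\delta$, and $R$ depends only on $\delta_1,\dots,\delta_{r_0}$, where $0\le r_0\le r$. The point $\delta_0$ lies in a known compact convex set $\Delta$ with nonempty interior. On a fixed neighborhood of $\Delta$, the eigenvalues of $G$ and $R$ lie in $[1/K,K]$.
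\item[(B2)] $X$ has rank $p$. The norms $\|h_i\|$ and the nonzero singular values of the $Z_i$ lie in $[1/K,K]$.
\item[(B3)] There is a matrix $C$ with $\|C\|\le K$, $CX=L$ and $CZ=H$, so that $\mu=C\theta$.
\item[(B4)] There are marginally unbiased estimators $\check\delta_j=y^t\Xi_jy+c_j$ with symmetric $\Xi_j$, $\|\Xi_j\|\le K/m$ and $\Xi_jX=0$. For $j\le r_0$, also $\Xi_jZ=0$.
\end{itemize}

Condition (B4) describes estimators of the Henderson III type, in which the error components are estimated from within-cluster residuals.

Condition (B3) does not appear in KKS. It holds whenever $\mu_i$ is a bounded linear combination of the entries of $X_i\beta+Z_iv_i$, as in their simulations and application. Some matrix $C$ must exist if coverage is required at every $v$. Otherwise there is $b\ne0$ such that $\mu+jb$, $j=1,2,\dots$, all correspond to the same law of $y$, and a valid set is unbounded with probability at least $1-\alpha$.

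With $k_\Delta=2\max_\Delta\|V\|$, we estimate $\delta$ by
\begin{equation}\label{deltahat}
\hat\delta=\operatorname{proj}_\Delta(\check\delta/\hat d),\qquad
\hat d=\max\{1,\|y^\perp\|^2/(k_\Delta n)\}.
\end{equation}
The divisor stabilizes $\hat\delta$ when $v$ is very large. Under the marginal law it equals one with probability tending to one.

Put $P=V^{-1}-V^{-1}X(X^tV^{-1}X)^{-1}X^tV^{-1}$. Let $\Pi$ be the projection onto $\cW$ that is orthogonal in the inner product given by $V^{-1}$. Define
\[
\begin{gathered}
B=C(I-RP),\qquad F=C\Pi-B,\qquad \Sigma=C(R-RPR)C^t,\\
W_e=B^t\Sigma^{-1}B,\qquad W_\theta=F^t\Sigma^{-1}F .
\end{gathered}
\]
Then $By$ is the best linear unbiased predictor (BLUP), $FX=0$, and the error $By-\mu=Be-F\theta$ has marginal covariance $\Sigma$ when $\delta=\delta_0$. The EBLUP is $\hat\mu=B(\hat\delta)y$. All our ellipsoids are level sets of $Q(\hat\delta;\cdot)$, where
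\[
Q(\delta;a)=\|\Sigma(\delta)^{-1/2}\{B(\delta)y-a\}\|^2 .
\]

We center $Q(\delta;\mu)$ by a statistic that has the same mean at \emph{every} working value $\delta$. Estimating $\delta$ then perturbs the difference by $O_p(1)$ only. For a symmetric matrix $M=M(\delta)$, let
\begin{equation}\label{UT}
\begin{gathered}
U(\delta)=m+y^tMy-\tr(MV),\qquad T(\delta)=Q(\delta;\mu)-U(\delta),\\
\sigma^2(\delta)=2m+2\tr\{(MV)^2\}.
\end{gathered}
\end{equation}
We use two choices of $M$, both in the spirit of the quadratic unbiased estimators of Rao (1971). With $g_j=\partial_j\log\det\Sigma$ and $E_j=P\{\partial_jR-\Pi(\partial_jR)\Pi^t\}P$, they are
\begin{align}
M_\cM&=\sum_{j\le r}\eta_jP(\partial_jV)P,
&&\text{where $\eta$ solves }\tr(M_\cM\,\partial_kV)=g_k,\ k\le r;\label{MM}\\
M_\cC&=W_\theta+\sum_{j\le r_0}\eta_jE_j,
&&\text{where $\eta$ solves }\tr\{(M_\cC-W_e)\partial_kR\}=0,\ k\le r_0.\label{MC}
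\end{align}
The subscripts carry over to $U$, $T$ and $\sigma$. Finally, let $A=W_e-M_\cC$ and $N=B^t\Sigma^{-1}F+M_\cC$.

\begin{lemma}\label{ident}
Let (A1) and (B1)--(B4) hold.
\begin{itemize}
\item[(i)] The systems \eqref{MM} and \eqref{MC} have unique, bounded solutions. The matrices $M_\cM$, $M_\cC$, $A$, $N$ and their derivatives of any fixed order are bounded near $\Delta$. Moreover $M_\cM X=M_\cC X=NX=0$.
\item[(ii)] For both choices of $M$, $\E\,Q(\delta;\mu)=\E\,U(\delta)=m+g(\delta)^t(\delta_0-\delta)$. For all $\theta\in\cW$ and $e\in\mathbb R^n$,
\begin{equation}\label{TC}
T_\cC(\delta)=e^tAe-2e^tN\theta-\tr\{AR(\delta)\},\qquad \tr(A\,\partial_jR)=0 .
\end{equation}
In particular $\E\{T_\cC(\delta)\mid v\}=0$ for all $\delta$, $\delta_0$ and $v$.
\item[(iii)] For both choices, $T(\delta_0)$ has marginal variance $\sigma^2(\delta_0)$. Further, $2m\le\sigma_\cM^2\le\sigma_\cC^2\le Km$ and
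\[
\sigma_\cC^2-\sigma_\cM^2=2\tr[\{(M_\cC-M_\cM)V\}^2].
\]
\end{itemize}
\end{lemma}

The corrected marginal set is
\[
\cM^*_\alpha=\{a\in\mathbb R^m:\ Q(\hat\delta;a)\le U_\cM(\hat\delta)+z\,\sigma_\cM(\hat\delta)\}.
\]

\begin{thm}\label{marg}
Let model \eqref{LMM}, (A1) and (B1)--(B4) hold. Uniformly in $\beta$ and $\delta_0\in\Delta$,
\[
\Prob(\mu\in\cM^*_\alpha)=1-\alpha+O(m^{-1/2}).
\]
\end{thm}

The term $U_\cM-m$ is a linear combination of the REML scores. The essential change from $\cM_\alpha$ is therefore that $\sigma_\cM$ replaces the chi-square standard deviation $(2m)^{1/2}$.

\subsection*{Conditional Simultaneous Confidence Sets}

By \eqref{TC}, the conditional variance of $T_\cC(\delta)$ is $2\tr\{(AR)^2\}+4\theta^tN^tRN\theta$, with $R$ evaluated at $\delta_0$. Let $\check R=R(\check\delta)$, evaluate $A$ and $N$ at $\hat\delta$, and estimate this variance by
\[
m\hat\psi=2\tr\{(A\check R)^2\}+4\{y^tN^t\check RNy-\tr(N^t\check RN\check R)\}.
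\]
For exceptional $v$ the variance may be of smaller order than $m$. To cover these cases, take an independent $\xi\sim\mathcal N(0,1)$ and put
\[
\hat\zeta=m^{1/2}(1-\hat\psi)_+,\qquad \hat\sigma^2=m\hat\psi+\hat\zeta^2,\qquad
S(y,\xi;a)=\frac{Q(\hat\delta;a)-U_\cC(\hat\delta)+\hat\zeta\xi}{\hat\sigma}.
\]
Whatever the value of $\hat\psi$, one has $\hat\sigma^2\ge3m/4$ and $\hat\zeta^2\le4\hat\sigma^2/3$. Under the marginal law $\hat\zeta=0$ with probability tending to one, and $\xi$ then plays no role. The conditional set is the ellipsoid
\[
\cC^*_\alpha=\{a:\ S(y,\xi;a)\le z\}
=\{a:\ Q(\hat\delta;a)\le U_\cC(\hat\delta)+z\hat\sigma-\hat\zeta\xi\}.
\]

\begin{thm}\label{cond}
Let model \eqref{LMM}, (A1) and (B1)--(B4) hold. Then
\[
\sup_{\beta\in\mathbb R^p}\ \sup_{\delta_0\in\Delta}\ \sup_{v\in\mathbb R^{qm}}
\big|\Prob(\mu\in\cC^*_\alpha\mid v)-(1-\alpha)\big|\le Km^{-1/2}.
\]
\end{thm}

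The effects may be arbitrarily large, contain outliers, or be related to the covariates and cluster sizes. The set uses a normal quantile and needs no resampling.

Now suppose that $R$ is known up to a scalar, or known completely. A linear transformation of each cluster, which preserves our assumptions, gives $R=\delta_1I_n$ or $R=I_n$. Let $\cW_a=\{\theta\in\cW:C\theta=a\}$, and let $\theta_a$ be the point of $\cW_a$ closest to $y$. Let $\Omega$ be the orthogonal projection onto the orthogonal complement of $\cW_0$. Its rank $\nu$ lies between $m$ and $n$. With a standard normal vector $\eps$, put
\[
y^*=\theta_a+\|y-\theta_a\|\frac{\Omega\eps}{\|\Omega\eps\|}\quad\text{if }R=\delta_1I_n,
\qquad y^*=\theta_a+\Omega\eps\quad\text{if }R=I_n .
\]
Let $\xi^*$ be an independent copy of $\xi$, let $S^*=S(y^*,\xi^*;a)$, and let $\Prob^*$ denote probability over $(\eps,\xi^*)$. An independent variable $\upsilon$, uniform on $(0,1)$, breaks ties. Define
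\[
p(a)=\Prob^*\{S^*>S(y,\xi;a)\}+\upsilon\,\Prob^*\{S^*=S(y,\xi;a)\},\qquad
\cE_\alpha=\{a:\ p(a)>\alpha\}.
\]

\begin{thm}\label{exact}
Let the assumptions of Theorem \ref{cond} hold with $R=\delta_1I_n$ or $R=I_n$.
\begin{itemize}
\item[(a)] For every $m$, $\beta$ and $v$, and in the first case every positive error variance,
\[
\Prob(\mu\in\cE_\alpha\mid v)=1-\alpha .
\]
\item[(b)] For large $m$, outside an event of marginal probability $O(m^{-1/2})$,
\[
\cC^*_{\alpha+Km^{-1/2}}\subset\cE_\alpha\subset\cC^*_{\alpha-Km^{-1/2}} .
\]
\end{itemize}
\end{thm}

Part (a) rests on the classical device of conditioning on a sufficient statistic. See D\"umbgen and Davies (2018) for linear models, and Peterlin (2026) for exact calibration of residual diagnostics in LMMs. The device works for any statistic, so REML could be used in (a) as well. Part (b) shows that, for our statistic, exactness changes the squared radius only by $O(1)$.

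\subsection*{Minimal Volume}

Volumes in dimension $m$ vary between samples by factors of order $\exp(c\,m^{1/2})$, so we compare them with a common benchmark. Under the marginal law, $\mu$ given $y$ is normal with some mean $\mu^\circ$ and covariance $\Sigma^\circ=C(R-RV^{-1}R)C^t$. Let
\[
\cO=\{a:\ \|(\Sigma^\circ)^{-1/2}(\mu^\circ-a)\|\le\|(\Sigma^\circ)^{-1/2}(\mu^\circ-\mu)\|\}.
\]
This is the smallest highest density region that contains $\mu$. It is available only to an oracle who knows $\beta$, $\delta_0$ and the realized error. For a set $\cD$, let $q_u(\cD)$ be the $u$-quantile of $\vol(\cD)/\vol(\cO)$ under the marginal law at $(\beta,\delta_0)$.

The competitors $\cD$ are arbitrary jointly measurable sets, possibly randomized. Fix $K_0\ge0$. Call $\cD$ \emph{marginally valid} if its marginal coverage is at least $1-\alpha-K_0m^{-1/2}$ at every parameter in $\Delta$. Call it \emph{conditionally valid} if its conditional coverage satisfies this bound at every parameter in $\Delta$ and every $v$. By Theorems \ref{marg}--\ref{exact}, our sets belong to the respective classes if $K_0$ is large enough.

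\begin{thm}\label{opt}
Let model \eqref{LMM}, (A1) and (B1)--(B4) hold. Fix an interior point $\delta_0$ of $\Delta$ and $u\in(\alpha,1)$, and put
\[
b_\cM=\exp\big[\tfrac12\{z+\Phi^{-1}(u)\}\sigma_\cM(\delta_0)\big],\qquad
b_\cC=\exp\big[\tfrac12\{z+\Phi^{-1}(u)\}\sigma_\cC(\delta_0)\big].
\]
There is a constant $K$, not depending on $\cD$, such that the following holds for all large $m$.
\begin{itemize}
\item[(a)] Every marginally valid $\cD$ has $q_u(\cD)\ge b_\cM/K$, and $q_u(\cM_\alpha^*)\le Kb_\cM$.
\item[(b)] Every conditionally valid $\cD$ has $q_u(\cD)\ge b_\cC/K$, and $q_u(\cC_\alpha^*)\le Kb_\cC$. In the setting of Theorem \ref{exact}, also $q_u(\cE_\alpha)\le Kb_\cC$.
\end{itemize}
\end{thm}

The lower bounds hold at each $\delta_0$, and not just in a minimax sense. They apply to competitors that know $\beta$ and are tuned to $\delta_0$. No such bound holds for $u\le\alpha$, because a valid set may be empty with probability $\alpha$.

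Two consequences do not involve the oracle. If a conditionally valid set satisfies $\vol(\cD)\le c\vol(\cC_\alpha^*)$ almost surely, then $c\ge K^{-2}$. Also, for no $c>0$ can such a set satisfy $\vol(\cD)\le\exp(-c\,m^{1/2})\vol(\cC^*_\alpha)$ with probability tending to one. For the latter, compare $q_u(\cD)$ with $q_{u'}(\cC_\alpha^*)$ for $u'$ slightly above $u$.

The proof turns a bound on volume into a testing problem, an idea that goes back to Pratt (1961). Combining the Neyman--Pearson lemma with a Berry--Esseen bound to control the logarithm of a size is familiar from coding theory (Polyanskiy et al., 2010).

\subsection*{Conditional Multiple Testing}

Consider $H_0:\Lambda\mu=a$, where $\Lambda$ has $m'$ orthonormal rows. Replace $(C,L,H,m)$ by $(\Lambda C,\Lambda L,\Lambda H,m')$ in the definitions above, and reject if $a$ lies outside the resulting set. The proofs use $H$ only through the bounds on the eigenvalues of $HH^t$. Hence Theorems \ref{marg}--\ref{opt} continue to hold if $m'\ge m/K$. The test based on $\cE_\alpha$ has exact conditional level $\alpha$ for every $m'\ge1$.

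\section{Examples and the Cost of Conditioning}\label{examples}

By Theorem \ref{opt}, requiring conditional instead of marginal validity costs the factor $b_\cC/b_\cM$, up to constants. We evaluate it in two models with a random intercept of variance $\sigma_v^2$ and $h_i=1$.

In the Fay--Herriot model, $n_i=1$ and the error variances $D_i$ are known. Here (B4) holds for the moment estimator based on $\|y^\perp\|^2/(m-p)$. In the nested error model, $R=\sigma_e^2I_n$ and we put $D_i=\sigma_e^2/n_i$. If $n-m\ge m/K$, then (B4) holds for large $m$ for the Henderson III estimators
\[
\check\sigma_e^2=\frac{\operatorname{dist}(y,\cW)^2}{n-\dim\cW},\qquad
\check\sigma_v^2=\frac{\|y^\perp\|^2-(n-p)\check\sigma_e^2}{\tr(Z^tZ^\perp)} .
\]
In both models let $\varrho_i=D_i/\sigma_v^2$ and $\gamma_i=1/(1+\varrho_i)$.

\begin{prop}\label{formulas}
Under (A1) and (B1)--(B4), the following identities hold up to $O(1)$. In the Fay--Herriot model,
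\[
\sigma_\cC^2=2m+2\sum_i\varrho_i^2,\qquad
\sigma_\cM^2=2m+2\frac{(\sum_i\varrho_i\gamma_i)^2}{\sum_i\gamma_i^2}.
\]
In the nested error model,
\[
\sigma_\cC^2=2m+2\sum_i\varrho_i^2+\frac{2\{\sum_i(1-\varrho_i)\}^2}{n-m}.
\]
In both models $\sigma_\cM^2=\sigma_\cC^2$ if all $D_i$ are equal.
\end{prop}

In balanced designs, conditional validity thus costs only a bounded factor. This supports the view of KKS that conditioning can come at no extra cost.

The conclusion fails in unbalanced designs. Take the Fay--Herriot model with $\varrho_i=1/2$ in half of the areas and $\varrho_i=4$ in the rest. Then $\sigma_\cM\approx2.16\,m^{1/2}$ and $\sigma_\cC\approx4.27\,m^{1/2}$. For $\alpha=0.05$ and $u=1/2$, this gives $\log(b_\cC/b_\cM)\approx1.74\,m^{1/2}$, and no choice of center or shape avoids this cost.

\section{Discussion}\label{disc}

When all clusters are considered jointly, estimating the variance components affects coverage at leading order. Centering the quadratic form by an unbiased estimate of its mean accounts for this effect. The resulting sets are valid for arbitrary cluster effects, exact in the standard small area models, and optimal in volume up to a bounded factor.

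The results have limits. They use normal errors, an estimable target and a known compact set $\Delta$ on which the covariances are nondegenerate. Apart from Theorem \ref{exact}(a), the theorems are proved for the estimator \eqref{deltahat} and not for REML, although Theorem \ref{opt} shows that no other estimator could gain more than a bounded factor. Optimality is assessed under the marginal law \eqref{LMM}, and smaller sets may exist for effects that look far from normal. The constants are not explicit, and we report no simulations.

\section*{Appendix}

\subsection*{Stochastic Orders}

In each proof, the random variables are functions of a standard normal vector $\eps$ of dimension $O(m)$. Call an event \emph{negligible} if its probability is $O(m^{-1/2})$. For deterministic $b$, write $Y=O_*(b)$ if $|Y|\le b|f(\eps)|$ outside a negligible event, where $f$ is a polynomial of degree at most $K$ with $\E f^2\le K$. We use three rules.

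\begin{itemize}
\item[(R1)] The orders $O_*$ add and multiply. This follows from the equivalence of moments of Gaussian polynomials of bounded degree, $\E f^4\le K(\E f^2)^2$ (Janson, 1997, Chapter 5).
\item[(R2)] If $Y=O_*(m^{-1/2})$ and $c>0$ is fixed, then $\{|Y|>c\}$ is negligible by Chebyshev's inequality. Smooth functions of $Y$ may therefore be expanded around zero.
\item[(R3)] Let $Y(\delta)$ be a quadratic polynomial in $\eps$ with smooth coefficients. If $Y$ and its derivatives up to order $r$ have $L^2$ norm $O(b)$ near $\Delta$, then $\sup_\Delta|Y|=O_*(b)$. Indeed, Sobolev's inequality bounds $\sup_\Delta Y^2$ by $K$ times the integral over $\delta$ of the sum of the squares of these derivatives. That integral is a polynomial of degree four with $L^2$ norm $O(b^2)$.
\end{itemize}

For symmetric $D$, the polynomial $\eps^tD\eps-\tr D+b^t\eps$ has mean zero and variance $2\|D\|_F^2+\|b\|^2$, where $\|\cdot\|_F$ is the Frobenius norm.

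\begin{lemma}\label{BE}
Let $Y=\eps^tD\eps-\tr D+b^t\eps$ have variance one, with $\|D\|\le Km^{-1/2}$. If $S=Y+O_*(m^{-1/2})$, then $\sup_x|\Prob(S\le x)-\Phi(x)|\le Km^{-1/2}$.
\end{lemma}

\begin{proof}
Rotate $\eps$ so that $D=\operatorname{diag}(d_k)$. For any polynomial of this form and $|t|\,\|D\|\le1/4$,
\begin{equation}\label{cf}
\begin{aligned}
\log\E e^{itY}&=\sum_k\Big\{-\tfrac12\log(1-2itd_k)-itd_k-\frac{t^2b_k^2}{2(1-2itd_k)}\Big\}\\
&=-\tfrac12t^2\Var(Y)\{1+O(|t|\,\|D\|)\}.
\end{aligned}
\end{equation}
For small $c>0$ and $|t|\le cm^{1/2}$, this gives $|\E e^{itY}-e^{-t^2/2}|\le Km^{-1/2}|t|^3e^{-t^2/4}$. Esseen's smoothing inequality proves the claim for $S=Y$.

Let $Y'$ be $Y$ evaluated at $\eps/2+\sqrt3\,\eps'/2$, where $\eps'$ is an independent copy of $\eps$. Let $\phi_k$ be the component of degree $k$ in the Hermite expansion of $e^{itY}$. Mehler's formula gives $\E e^{it(Y-Y')}=\sum_k2^{-k}\E|\phi_k|^2$, and also $\Cov(Y,Y')\le1/2$. Thus $\Var(Y-Y')\ge1$. Applying \eqref{cf} to $Y-Y'$ and decreasing $c$, we get
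\[
\sum_k2^{-k}\E|\phi_k|^2\le e^{-t^2/4},\qquad |t|\le cm^{1/2}.
\]
Let $f$ be the polynomial that bounds $S-Y$. Since $f^2$ has bounded degree and bounded $L^2$ norm, the Cauchy--Schwarz inequality yields $|\E(f^2e^{itY})|\le Ke^{-t^2/8}$ in this range. Bounding an indicator by a multiple of the Fej\'er kernel, we obtain for $h\ge(cm^{1/2})^{-1}$
\[
\E\big(f^2\,1\{|Y-x|\le h\}\big)\le Kh\int_{-1/h}^{1/h}|\E(f^2e^{itY})|\,dt\le Kh .
\]
Take $h=Km^{-1/2}$ with $K$ large, and split according to $|f|<1$ or $2^j\le|f|<2^{j+1}$. Then
\[
\Prob(|Y-x|\le h|f|)\le\Prob(|Y-x|\le h)+\sum_{j\ge0}4^{-j}\E\big(f^2\,1\{|Y-x|\le2^{j+1}h\}\big)\le Kh .
\]
Outside a negligible event, $\{S\le x\}$ and $\{Y\le x\}$ can differ only if $|Y-x|\le h|f|$.
\end{proof}

\subsection*{Proofs}

\subsubsection*{Proof for Proposition \ref{fail}}

\begin{proof}
Let $x$, $u$ and $w$ be the centered versions of the vectors $(\bar y_i)$, $(\bar e_i)$ and $(v_i)$, so that $x=w+u$. Put $D=\sigma_e^2/n_0$ and $\gamma=1/(1+\varrho)$. With probability tending to one, both methods give the analysis of variance estimators. Then $n_0\hat D$ is the within-cluster mean square and $(1-\hat\gamma)\|x\|^2=(m-1)\hat D$. Hence $(\hat\gamma,\hat D)\to(\gamma,D)$ in probability.

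The vector $1_m$ is an eigenvector of $\widehat\Sigma$ with eigenvalue at least $\hat\gamma\hat D$. On its orthogonal complement, $\widehat\Sigma$ acts as the scalar $\hat\gamma\hat D+O_p(1/m)$. The component of $\hat\mu-\mu$ along $1_m$ has length $m^{1/2}|\bar e|=O_p(1)$, and the remaining component is $u-(1-\hat\gamma)x$. Expanding its square gives
\[
\|\widehat\Sigma^{-1/2}(\hat\mu-\mu)\|^2-m
=\frac{(2\hat\gamma-1)\{\|u\|^2-(m-1)\hat D\}-2(1-\hat\gamma)u^tw}{\hat\gamma\hat D}+O_p(1).
\]
The terms $\|u\|^2-(m-1)\hat D$ and $u^tw$ are centered and uncorrelated. Their variances are asymptotic to $2mD^2\{1+1/(n_0-1)\}$ and $mD\sigma_v^2$. Replacing their coefficients by the limits costs $o_p(m^{1/2})$. Since $(2\gamma-1)/\gamma=1-\varrho$ and $(1-\gamma)/\gamma=\varrho$, the resulting quadratic polynomial has variance asymptotic to
\[
2m\big[(1-\varrho)^2\{1+1/(n_0-1)\}+2\varrho\big]=2m\omega^2 .
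\]
It is asymptotically normal by Lemma \ref{BE}. As $\chi^2_{m,1-\alpha}=m+z(2m)^{1/2}+o(m^{1/2})$, the conditional limit follows. The marginal limit follows from the strong law and dominated convergence.

In this model, the conditions of KKS on $v$ are that $\sum_iv_i$ and $\sum_i\{v_i^2-\E(\hat\sigma_v^2\mid v)\}$ are $O(m^{1/2})$. Take $\sum_iv_i=0$ and $\sum_iv_i^2=(m-1)\sigma_v^2$. The Henderson III estimator then has conditional mean $\sigma_v^2$ and variance $O(1/m)$. The REML estimator is its positive part and has conditional mean $\sigma_v^2+O(m^{-1/2})$. So both conditions hold.
\end{proof}

\subsubsection*{Proof for Lemma \ref{ident}}

\begin{proof}
(i) We have $\Sigma\ge\Sigma^\circ=H(G^{-1}+Z^tR^{-1}Z)^{-1}H^t$, so the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Writing $P$ and $\Pi$ in orthonormal bases of $\col X$ and $\cW$ shows that they and their derivatives are bounded. The same follows for $B$, $F$ and $\Sigma^{-1}$.

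The matrices $\pi_1=V^{1/2}PV^{1/2}$ and $\pi_2=V^{-1/2}\Pi V^{1/2}$ are commuting orthogonal projections. For $\eta\in\mathbb R^{r_0}$ put
\[
D=\pi_1V^{-1/2}\Big(\sum_j\eta_j\partial_jR\Big)V^{-1/2}\pi_1,\qquad
\Xi=V^{1/2}\Big(\sum_j\eta_j\Xi_j\Big)V^{1/2}.
\]
The matrix $J=\{\tr(E_j\partial_kR)\}$ of the system \eqref{MC} is symmetric, with $\eta^tJ\eta=\|D-\pi_2D\pi_2\|_F^2$. By (B4), $\Xi\pi_1=\Xi$, $\Xi\pi_2=0$ and $\tr(\Xi_j\partial_kV)=1\{j=k\}$. Therefore
\[
\|\eta\|^2=\tr\{\Xi(D-\pi_2D\pi_2)\}\le Km^{-1/2}\|\eta\|(\eta^tJ\eta)^{1/2},
\]
and $J\ge(m/K)I$. The argument applies to \eqref{MM} with $(R,\pi_2,r_0)$ replaced by $(V,0,r)$. The coefficients and right-hand sides of both systems are $O(m)$, as are their derivatives. This gives the bounds in (i). The last claim follows from $PX=0$ and $FX=0$.

(ii) For $\theta\in\cW$ we have $VP\theta\in\cW$. Since $\Pi^tV^{-1}=V^{-1}\Pi$, this gives $\Pi^tP\theta=P\theta$. Hence
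\begin{equation}\label{bil}
\theta_1^tE_j\theta_2=0,\qquad\theta_1^tM_\cC\theta_2=\theta_1^tW_\theta\theta_2
\qquad(\theta_1,\theta_2\in\cW).
\end{equation}
For symmetric $\dot G,\dot R$, let $\Sigma_t$ be the matrix $\Sigma$ computed from $G+t\dot G$ and $R+t\dot R$. Under these covariances, the fixed unbiased predictor $By$ has error covariance
\[
FZ(G+t\dot G)Z^tF^t+B(R+t\dot R)B^t .
\]
By optimality of the BLUP, this matrix is at least $\Sigma_t$, with equality at $t=0$. The derivatives at zero therefore agree, and
\begin{equation}\label{env}
\begin{aligned}
m&=\tr(W_\theta ZGZ^t)+\tr(W_eR),\\
\tfrac{d}{dt}\log\det\Sigma_t\big|_{t=0}&=\tr(W_\theta Z\dot GZ^t)+\tr(W_e\dot R).
\end{aligned}
\end{equation}
As $G$ and $R$ are affine, \eqref{env} gives the formula for $\E\,Q$. By \eqref{MM}, \eqref{MC}, \eqref{bil} and \eqref{env}, both choices of $M$ satisfy $\tr(M\partial_jV)=g_j$. This gives the formula for $\E\,U$.

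To obtain \eqref{TC}, expand $T_\cC$ in $e$ and $\theta$. The quadratic terms in $\theta$ cancel by \eqref{bil}. The constant is $\tr(M_\cC V)-m=-\tr(AR)$ by \eqref{bil} and \eqref{env}. The second part of \eqref{TC} is \eqref{MC}.

(iii) At $\delta=\delta_0$, the error $By-\mu=C(e-RPy)$ is uncorrelated with $Py$ and hence independent of it. Since $MX=0$, the statistic $U$ is a function of $Py$. Thus $Q\sim\chi^2_m$ is independent of $U$, and $\Var T=\sigma^2$.

Finally, $\tr\{(M_\cC-M_\cM)\partial_jV\}=0$ for all $j$. As $MVP=M$ for both choices, $M_\cM$ is the orthogonal projection of $M_\cC$ onto the span of the $P(\partial_jV)P$ in the inner product $\tr(M_1VM_2V)$. Pythagoras' theorem gives the last identity.
\end{proof}

\subsubsection*{Proof for Theorem \ref{marg}}

\begin{proof}
Under the marginal law, $\|y^\perp\|^2$ has mean at most $k_\Delta n/2$ and variance $O(m)$. So $\hat d=1$ outside a negligible event. By (B4), $\check\delta-\delta_0$ is $O_*(m^{-1/2})$, and hence so is $\hat\delta-\delta_0$.

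By Lemma \ref{ident}, $T_\cM(\delta)$ and its derivatives are centered quadratic forms in $(v,e)$ with bounded matrices. Rule (R3) gives $\sup_\Delta\|\nabla T_\cM\|=O_*(m^{1/2})$, so $T_\cM(\hat\delta)=T_\cM(\delta_0)+O_*(1)$. Also $\sigma_\cM(\hat\delta)=\sigma_\cM(\delta_0)+O_*(1)$. Now apply Lemma \ref{BE} with $Y=T_\cM(\delta_0)/\sigma_\cM(\delta_0)$.
\end{proof}

\subsubsection*{Proof for Theorem \ref{cond}}

The next lemma also covers the resampled data of Theorem \ref{exact}. Theorem \ref{cond} is the case $\chi=1$ and $\Gamma=R_*=R(\delta_0)$. In that case the hypotheses follow from \eqref{TC} and (B4).

\begin{lemma}\label{pivot}
Let $y=\theta+\chi e$, where $\theta\in\cW$ is fixed, $e\sim\mathcal N_n(0,\Gamma)$ is independent of $\xi$, $\|\Gamma\|\le K$ and $\chi=1+O_*(m^{-1/2})$. Let $R_*$ be symmetric with eigenvalues in $[1/K,K]$, and let $\|\check R-R_*\|=O_*(m^{-1/2})$. Suppose that for all $\delta\in\Delta$,
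\begin{gather}
\chi^2\tr(A\Gamma)=\tr\{AR(\delta)\},\label{h1}\\
\theta^tN^t\Gamma N\theta=\theta^tN^tR_*N\theta,\label{h2}\\
\tr\{(A\Gamma)^2\}=\tr\{(AR_*)^2\}+2\tr\{N^tR_*N(\Gamma-R_*)\}.\label{h3}
\end{gather}
Then $\sup_x|\Prob\{S(y,\xi;C\theta)\le x\}-\Phi(x)|\le Km^{-1/2}$, uniformly in $\theta$.
\end{lemma}

\begin{proof}
For any bounded symmetric $D$, expanding the square gives
\begin{equation}\label{qf}
y^tDy=\theta^tD\theta+\tr(D\Gamma)+O_*(m^{1/2}+\|D\theta\|).
\end{equation}

\emph{Step 1: the estimator $\hat\delta$.} Put $w^2=1+\|\theta^\perp\|^2/m$. Apply \eqref{qf} to $m\Xi_j$ and to the projection $x\mapsto x^\perp$, both of which annihilate $X$. This yields deterministic $\bar\delta$ and $d$ with
\[
\check\delta-\bar\delta=O_*(wm^{-1/2}),\quad \hat d-d=O_*(wm^{-1/2}),\quad
\|\bar\delta\|\le Kw^2,\quad d\asymp w^2 .
\]
By (R2), $\hat d\ge d/2$ outside a negligible event. Let $\delta^v=\operatorname{proj}_\Delta(\bar\delta/d)$. The projection is a contraction, so
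\begin{equation}\label{conc}
\hat\delta-\delta^v=O_*(w^{-1}m^{-1/2}).
\end{equation}

\emph{Step 2: the numerator.} Let $T_2(\delta)=e^tAe-\tr(A\Gamma)$ and $T_1(\delta)=e^tN\theta$. By \eqref{TC} and \eqref{h1}, $T_\cC=\chi^2T_2-2\chi T_1$. Since $NX=0$, rule (R3) shows that the gradients of $T_1$ and $T_2$ are $O_*(wm^{1/2})$ uniformly on $\Delta$. The factor $w$ cancels against \eqref{conc}, so $T_\cC(\hat\delta)=T_\cC(\delta^v)+O_*(1)$.

From now on evaluate $A$, $N$, $T_1$ and $T_2$ at $\delta^v$. Put $T^\circ=T_2-2T_1$, $m\psi=\Var T^\circ$ and $\tau^2=m+\|N\theta\|^2$. Then
\[
m\psi=2\tr\{(A\Gamma)^2\}+4\theta^tN^t\Gamma N\theta ,
\]
and \eqref{h2} gives $\tau^2\asymp m(1+\psi)$. Both $T_1$ and $T_2$ are $O_*(\tau)$. Hence
\[
T_\cC(\hat\delta)=T^\circ+O_*(m^{-1/2}\tau).
\]

\emph{Step 3: the variance.} In the two traces in $m\hat\psi$, replacing $(\hat\delta,\check R)$ by $(\delta^v,R_*)$ costs $O_*(m^{1/2})$. For the remaining term,
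\[
\|\{N(\hat\delta)-N\}y\|\le K\|\hat\delta-\delta^v\|\,\|y^\perp\|=O_*(1),\qquad \|Ny\|=O_*(\tau).
\]
As $\tau\le m^{-1/2}\tau^2$, the same replacement costs $O_*(m^{-1/2}\tau^2)$ there. Apply \eqref{qf} with $D=N^tR_*N$, and then \eqref{h2} and \eqref{h3}. This gives $m\hat\psi=m\psi+O_*(m^{-1/2}\tau^2)$, that is,
\[
\hat\psi-\psi=O_*\{m^{-1/2}(1+\psi)\}.
\]

\emph{Step 4: conclusion.} Let $\zeta=m^{1/2}(1-\psi)_+$ and $\bar\sigma^2=m\psi+\zeta^2$, so that $\bar\sigma\asymp\tau$. The function $x+(1-x)_+^2$ is Lipschitz on $[-1,\infty)$, and $\{\hat\psi<-1\}$ is negligible. Thus $\hat\sigma/\bar\sigma=1+O_*(m^{-1/2})$. If $\psi\le3$, then $\hat\zeta-\zeta=O_*(1)$. If $\psi>3$, then $\hat\zeta=\zeta=0$ outside a negligible event. In both cases
\[
S(y,\xi;C\theta)=\frac{T^\circ+\zeta\xi}{\bar\sigma}+O_*(m^{-1/2}).
\]
The leading term is centered with variance one, and its quadratic part has norm $O(m^{-1/2})$. Lemma \ref{BE} completes the proof.
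\end{proof}

We also need $\hat\sigma$ under the marginal law. There $\hat\delta-\delta_0$ and $\|\check R-R(\delta_0)\|$ are $O_*(m^{-1/2})$, and $\|y^\perp\|^2=O_*(m)$. With all matrices at $\delta_0$, it follows that
\[
m\hat\psi=2\tr\{(AR)^2\}+4\tr(N^tRNZGZ^t)+O_*(m^{1/2}).
\]
The leading term is $\E\Var\{T_\cC(\delta_0)\mid v\}$, which equals $\sigma_\cC^2(\delta_0)\ge2m$ by Lemma \ref{ident}. Hence, under the marginal law,
\begin{equation}\label{sigmarg}
\{\hat\zeta\ne0\}\text{ is negligible},\qquad \hat\sigma=\sigma_\cC(\delta_0)+O_*(1).
\end{equation}

\subsubsection*{Proof for Theorem \ref{exact}}

\begin{proof}
(a) If $a=\mu$, then $\theta_a=\theta+(I-\Omega)e$ and $y-\theta_a=\Omega e$. The variables $(I-\Omega)e$, $\|\Omega e\|$ and $\Omega e/\|\Omega e\|$ are independent, and the last is uniform on the unit sphere of $\col\Omega$. Condition on $\theta_a$, and also on $\|y-\theta_a\|$ if the scale is unknown. Then $(y,\xi)$ has the same law as $(y^*,\xi^*)$. So $p(\mu)$ is uniform on $(0,1)$.

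(b) Let $b\in\cW_0$ and $\theta\in\cW$. Since $A+N=B^t\Sigma^{-1}C\Pi$, we have $Ab=-Nb$. Since $Bb=-Fb$, identity \eqref{bil} gives $b^tN\theta=0$. Thus, with $\Omega_0=I-\Omega$,
\[
A\Omega_0=-N\Omega_0,\qquad \Omega_0N\theta=0,\qquad \Omega_0A\Omega_0=0 .
\]
It follows that
\begin{equation}\label{om}
\tr(A\Omega)=\tr A,\qquad \Omega N\theta=N\theta,\qquad
\tr\{(A\Omega)^2\}=\tr(A^2)-2\tr(N^tN\Omega_0).
\end{equation}
If $R=I_n$, Lemma \ref{pivot} applies to $y^*$ with $\chi=1$, $\Gamma=\Omega$ and $R_*=I_n$. For all $a$ it gives
\begin{equation}\label{pv}
\big|p(a)-[1-\Phi\{S(y,\xi;a)\}]\big|\le Km^{-1/2},
\end{equation}
which proves the claim.

Now let $R=\delta_1I_n$. Then $\tr A=0$ by \eqref{TC}. By (B4), $c_1=0$, $\tr\Xi_1=1$, and $\Xi_1$ annihilates $\cW$. Write $y^*=\theta_a+\chi\lambda_a\Omega\eps$, where
\[
\lambda_a^2=\|y-\theta_a\|^2/\nu,\qquad \chi=\nu^{1/2}/\|\Omega\eps\|=1+O_*(m^{-1/2}).
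\]
If $\lambda_a$ lies in a fixed compact subset of $(0,\infty)$, then $\check\delta_1(y^*)=\lambda_a^2+O_*(m^{-1/2})$. By \eqref{om}, Lemma \ref{pivot} applies with $\Gamma=\lambda_a^2\Omega$ and $R_*=\lambda_a^2I_n$, and \eqref{pv} holds. It remains to show that $\lambda_a$ lies in such a set for all $a\in\cE_\alpha\cup\cC^*_{\alpha/2}$.

Outside a marginally negligible event, $\|y^\perp\|^2\le Km$, $\check\delta_1\ge1/K$ and $\hat\zeta=0$. Fix such a $y$. Then $|U_\cC(\hat\delta)|\le Km$ and $\hat\sigma\le Km^{1/2}$. We have $\check\delta_1=(y-\theta_a)^t\Xi_1(y-\theta_a)\le K\lambda_a^2$. Also, $\cW_a$ contains the point $y-RPy+ZH^t(HH^t)^{-1}(a-\hat\mu)$, with $RP$ evaluated at $\hat\delta$. These two facts give
\begin{equation}\label{lam}
1/K\le\lambda_a^2\le K\{1+Q(\hat\delta;a)/m\}\qquad\text{for all }a .
\end{equation}
In particular $\|\theta_a^\perp\|\le\|y^\perp\|+\lambda_a\nu^{1/2}\le K\lambda_am^{1/2}$.

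Under $\Prob^*$, use the decomposition $T_\cC=\chi^2T_2-2\chi T_1$ from Step 2. Rule (R3) gives $\sup_\Delta|T_\cC|=O_*(\lambda_a^2m^{1/2})$, with constants free of $a$. The deterministic bounds $\hat\sigma^2\ge3m/4$ and $\hat\zeta^2\le4\hat\sigma^2/3$ then give $S^*=O_*(\lambda_a^2)$. For large $K$ and $m$, therefore, $\Prob^*(S^*\ge K\lambda_a^2)\le\alpha$.

So every $a\in\cE_\alpha\cup\cC^*_{\alpha/2}$ satisfies $S(y,\xi;a)\le K\lambda_a^2$. By \eqref{lam},
\[
Q(\hat\delta;a)\le Km+Km^{1/2}\{1+Q(\hat\delta;a)/m\}.
\]
For large $m$ this forces $Q(\hat\delta;a)\le Km$, and hence $\lambda_a^2\le K$.
\end{proof}

\subsubsection*{Proof for Theorem \ref{opt}}

Write $D_1\simeq D_2$ if the singular values of $D_1-D_2$ have sum $O(1)$. This relation is preserved under multiplication by bounded matrices and under inversion when the inverses are bounded. It implies that the traces differ by $O(1)$, and that the quadratic forms in $\eps$ differ by $O_*(1)$. Since $p$ is fixed, for any $G$ and $R$ with eigenvalues in $[1/K,K]$,
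\begin{equation}\label{rank}
P\simeq V^{-1},\qquad \Sigma\simeq\Sigma^\circ,\qquad \log\det\Sigma=\log\det\Sigma^\circ+O(1).
\end{equation}

\begin{proof}
We treat (a) and (b) together. Let $M$ be $M_\cM$ or $M_\cC$, with coefficient vector $\eta$. Unless stated otherwise, all matrices are evaluated at $\delta_0$. Put $\kappa=\tr\{(MV)^2\}$, so that $\sigma^2=2m+2\kappa$.

\emph{Step 1: upper bounds.} Let $\hat\rho$ be the threshold for $Q(\hat\delta;a)$ in the ellipsoid $\cD^*$, which is $\cM_\alpha^*$ or $\cC_\alpha^*$. By the proof of Theorem \ref{marg} and by \eqref{sigmarg}, $\hat\rho=U(\hat\delta)+z\sigma+O_*(1)$.

Let $f(\delta)=U(\delta)+\log\det\Sigma(\delta)$. Lemma \ref{ident}(ii) gives $\E\nabla f(\delta_0)=0$, so $\nabla f(\delta_0)=O_*(m^{1/2})$. By (R3), the Hessian is $O_*(m)$ uniformly on $\Delta$. Hence $f(\hat\delta)=f(\delta_0)+O_*(1)$.

By \eqref{rank}, $Q^\circ=\|(\Sigma^\circ)^{-1/2}(\mu^\circ-\mu)\|^2$ equals $Q(\delta_0;\mu)+O_*(1)$. Both $\hat\rho$ and $Q^\circ$ are $m+O_*(m^{1/2})$, so $m\log(\hat\rho/Q^\circ)=\hat\rho-Q^\circ+O_*(1)$. Altogether,
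\[
2\log\frac{\vol\cD^*}{\vol\cO}
=m\log\frac{\hat\rho}{Q^\circ}+\log\frac{\det\Sigma(\hat\delta)}{\det\Sigma^\circ}
=z\sigma-T(\delta_0)+O_*(1).
\]
Lemma \ref{BE} gives, uniformly in $x$,
\begin{equation}\label{upper}
\Prob(\vol\cD^*\ge e^{x\sigma/2}\vol\cO)=\Phi(z-x)+O(m^{-1/2}).
\end{equation}
The argument is uniform over bounded $z$. By Theorem \ref{exact}(b), \eqref{upper} also holds for $\cE_\alpha$.

\emph{Step 2: a least favorable direction.} We construct bounded symmetric $\dot G$ and $\dot R=\sum_j\eta_j\partial_jR$ such that
\begin{equation}\label{dir}
\dot V:=Z\dot GZ^t+\dot R\simeq VMV .
\end{equation}
In case (a), take $\dot G=\sum_j\eta_j\partial_jG$ and use \eqref{rank}.

In case (b), $VMV\simeq\dot R+Y$ with $Y=VW_\theta V-\Pi\dot R\Pi^t$. The columns of
\[
VF^t=\{\Pi V-ZGZ^t-(I-VP)R\}C^t
\]
lie in $\cW$, and hence so do those of the symmetric matrix $Y$. The space $\col Z$ has codimension at most $p$ in $\cW$. Thus $Y\simeq Z\dot GZ^t$ for $\dot G=Z^+Y(Z^+)^t$, where the Moore--Penrose inverse $Z^+$ is bounded by (B2). This proves \eqref{dir}.

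In both cases, the derivative in \eqref{env} along $(\dot G,\dot R)$ equals $\tr(M\dot V)$. This follows from \eqref{MM} in case (a), and from \eqref{MC} and \eqref{bil} in case (b). By \eqref{dir}, $\tr(M\dot V)$ and $\tr\{(V^{-1}\dot V)^2\}$ are both $\kappa+O(1)$.

Let $x$ range over a compact subset of $(0,\infty)$ and put $t=2x/\sigma=O(m^{-1/2})$. Consider the model with the same $\beta$ and independent $v\sim\mathcal N(0,G+t\dot G)$ and $e\sim\mathcal N(0,R+t\dot R)$. For large $m$ these covariances are positive definite and $\delta_0+t\eta\in\Delta$, where $\eta$ is padded with zeros in case (b). A valid set $\cD$ has coverage at least $1-\alpha-K_0m^{-1/2}$ in this model. In case (a) the model is \eqref{LMM} at $\delta_0+t\eta$. In case (b), integrate the conditional coverage over $v$.

Let $\Sigma_t^\circ$ be the covariance of $\mu$ given $y$ in this model. The second derivative of $\log\det\Sigma_t$ is $O(m)$, so \eqref{rank} gives
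\begin{equation}\label{det}
\log\det\Sigma_t^\circ-\log\det\Sigma^\circ=t\kappa+O(1).
\end{equation}

\emph{Step 3: reduction to a test.} Define $s_0,s_1>0$ by $s_0^m=e^{x\sigma}\det\Sigma^\circ$ and $s_1^m=\det\Sigma_t^\circ$. Consider two laws for a pair $(y,w)\in\mathbb R^n\times\mathbb R^m$:
\[
\Prob_0=\mathcal N(X\beta,V)\otimes\mathcal N(0,s_0I_m),\qquad
\Prob_1=\mathcal N(X\beta,V+t\dot V)\otimes\mathcal N(0,s_1I_m).
\]
Any randomization used by $\cD$ is appended, with the same law under both. Let $\mathcal A$ be the event that $\vol\cD(y)$ is at least the volume of a ball of radius $\|w\|$. Since $Q^\circ\sim\chi^2_m$ is independent of $y$,
\[
\Prob_0(\mathcal A)=\Prob(\vol\cD\ge e^{x\sigma/2}\vol\cO).
\]
In the model of Step 2, $\mu$ given $y$ is normal with covariance $\Sigma^\circ_t$. Among sets of given volume, a highest density ellipsoid has the largest probability. For the volume $\vol\cD(y)$, that probability is $\Prob_1(\mathcal A\mid y)$. Hence
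\[
\Prob_1(\mathcal A)\ge1-\alpha-K_0m^{-1/2}.
\]

\emph{Step 4: the likelihood ratio.} After an affine transformation, the coordinates $\eps_k$ of $(y,w)$ are independent and centered, with variance $1$ under $\Prob_0$ and $1+d_k$ under $\Prob_1$. By \eqref{det},
\[
m\log(s_1/s_0)=t\kappa-x\sigma+O(1)=-mt+O(1).
\]
Therefore $\max_k|d_k|=O(m^{-1/2})$ and
\[
\sum_kd_k^2=t^2\tr\{(V^{-1}\dot V)^2\}+m(s_1/s_0-1)^2=t^2(\kappa+m)+O(m^{-1/2}),
\]
where $t^2(\kappa+m)=2x^2$. The log likelihood ratio is
\[
\ell=\log\frac{d\Prob_0}{d\Prob_1}=\frac12\sum_k\Big\{\log(1+d_k)-\frac{d_k\eps_k^2}{1+d_k}\Big\}.
\]
Up to $O(m^{-1/2})$, it has variance $x^2$ under both laws, mean $x^2/2$ under $\Prob_0$ and mean $-x^2/2$ under $\Prob_1$. Let $c=xz-x^2/2$ and $\mathcal B=\{\ell\le c\}$. By Lemma \ref{BE},
\[
\Prob_1(\mathcal B)=1-\alpha+O(m^{-1/2}),\qquad \Prob_0(\mathcal B)=\Phi(z-x)+O(m^{-1/2}).
\]
The event $\mathcal B$ minimizes $\Prob_0-e^c\Prob_1$. So $\Prob_0(\mathcal A)\ge\Prob_0(\mathcal B)+e^c\{\Prob_1(\mathcal A)-\Prob_1(\mathcal B)\}$, which gives
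\begin{equation}\label{lower}
\Prob(\vol\cD\ge e^{x\sigma/2}\vol\cO)\ge\Phi(z-x)-Km^{-1/2}.
\end{equation}

\emph{Step 5: quantiles.} Let $x_u=z+\Phi^{-1}(u)$. It is positive because $u>\alpha$, and $\Phi(z-x_u)=1-u$. For a large constant $K'$, the probability in \eqref{lower} exceeds $1-u$ at $x=x_u-K'm^{-1/2}$. The probability in \eqref{upper} is below $1-u$ at $x=x_u+K'm^{-1/2}$. Since $\sigma\le Km^{1/2}$, these shifts change $e^{x\sigma/2}$ by a bounded factor.
\end{proof}

\subsubsection*{Proof for Proposition \ref{formulas}}

\begin{proof}
Replace $P$ by $V^{-1}$, $\Sigma$ by $\Sigma^\circ=\operatorname{diag}(\gamma_iD_i)$, and $\Pi$ by the corresponding projection onto $\col Z$. Each replacement is an equivalence $\simeq$. The coefficients and right-hand sides of \eqref{MM} and \eqref{MC} change by $O(1)$, and so the solutions change by $O(1/m)$. Hence $M$ changes within $\simeq$, and $\sigma^2$ by $O(1)$.

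After the replacement, $(By)_i=\gamma_i\bar y_i$ and $(Fy)_i=(1-\gamma_i)\bar y_i$. The nonzero eigenvalues of $W_\theta V$ are the $\varrho_i$, with the cluster indicators as eigenvectors. Moreover $\tr\{(W_e-W_\theta)R\}=\sum_i(1-\varrho_i)$.

In the Fay--Herriot model $M_\cC=W_\theta$, which gives $\sigma_\cC^2$. Further, $g_1=\sum_i\varrho_i\gamma_i/\sigma_v^2$ and $\tr(V^{-2})=\sum_i\gamma_i^2/\sigma_v^4$. The identity $\tr\{(M_\cM V)^2\}=g_1^2/\tr(V^{-2})$ gives $\sigma_\cM^2$.

In the nested error model, $E_1$ is a multiple of the projection onto the $n-m$ within-cluster contrasts. By \eqref{MC}, $M_\cC V$ acts on them as the scalar $\sum_i(1-\varrho_i)/(n-m)$. This gives $\sigma_\cC^2$.

If all $D_i$ are equal, $VM_\cC V$ is a bounded linear combination of the $\partial_jV$ after the replacement, in both models. The projection property in the proof of Lemma \ref{ident}(iii) then gives $\sigma_\cC^2-\sigma_\cM^2=O(1)$.
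\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Armstrong, T. B., Koles\'ar, M. and Plagborg-M\o ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90, 2567--2602.
\item Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551.
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49, 1864--1903.
\item Beran, R. (1995). Stein confidence sets and the bootstrap. \emph{Statist. Sinica} 5, 109--127.
\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\item Burris, K. and Hoff, P. D. (2020). Exact adaptive confidence intervals for small areas. \emph{J. Surv. Stat. Methodol.} 8, 206--230.
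\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. \emph{Ann. Statist.} 34, 202--228.
\item Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. \emph{Statist. Sci.} 27, 51--60.
\item Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. \emph{Ann. Statist.} 36, 1221--1245.
\item D\"umbgen, L. and Davies, L. (2018). Connecting model-based and model-free approaches to linear least squares regression. arXiv:1807.09633.
\item Henderson, C. R. (1950). Estimation of genetic parameters. \emph{Ann. Math. Statist.} 21, 309--310.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kramlinger, P., Krivobokova, T. and Sperlich, S. (2018). Marginal and conditional multiple inference for linear mixed model predictors. arXiv:1812.09250.
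\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008.
\item Peterlin, J. (2026). Exact conditional calibration of residual processes in linear mixed models. arXiv:2611.40832.
\item Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56, 2307--2359.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. \emph{J. Amer. Statist. Assoc.} 85, 163--171.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.
\item Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. \emph{J. Multivariate Anal.} 1, 257--275.
\item Reluga, K., Lombard\'ia, M.-J. and Sperlich, S. (2019). Simultaneous inference for linear mixed model parameters with an application to small area estimation. arXiv:1903.02774.
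\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. \emph{Ann. Statist.} 25, 2228--2258.
\item Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. \emph{Biometrika} 105, 319--335.
\end{list}
\endgroup

\end{document}
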